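\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathcal R_T^{\rm clip}}
\newcommand{\Worst}{\mathcal W}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{Exact Regret Frontiers for Feature Priming:\\
Linear Rates on the $\ell_4$ Ball and a $\sqrt d\log^2 d$ Euclidean Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature priming multiplies each feature by a score computed from past data and
then fits a minimum-norm predictor. \citet{xu2026} proved that the univariate,
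Pearson, and multivariate rules can each be forced to incur
$\Omega(\min\{T,\sqrt d\})$ clipped regret when the label is a single feature,
and left the exact multivariate rate open. We raise their bound to the optimal
order $\min\{T,d\}$. One sequence attains it for all three rules and all
selectors among them, and it can be chosen either in $\{-1,0,1\}^d$ or in the
$\ell_4$ unit ball. The exponent $4$ is sharp. On the $\ell_q$ unit ball with
$q\ge2$, unit-power multivariate priming has regret
$O(\sqrt d\,r^{1-2/q}\log^2(2r))$, where $r$ is the rank of the data. On the
Euclidean unit ball its worst-case regret is
$\Theta(\min\{T,\sqrt d\log^2(2d)\})$; the previous bounds had dimension
dependence $d^{1/4}$ and $d$. The squared logarithm comes from the
Rademacher--Menshov inequality. Every other combination of rule and power
$\alpha\ge1$ has worst-case regret $\Omega(\min\{T,d\})$ already on the
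$\ell_1$ unit ball, which also settles the powered and Euclidean Pearson
frontiers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the label equals one of $d$ bounded features, multiplicative updates learn
it with total square loss $O(\log d)$ \citep{kivinen1997}. Feature priming
aims at a similar effect with a closed-form predictor. It scores the features
by univariate regression, Pearson correlation, or multivariate least squares,
scales each column by its score, and solves a minimum-norm problem in the
scaled columns. \citet{warmuth2023} introduced these rules and asked what
regret they have online.

\citet{xu2026} showed that none of them has logarithmic regret. Their main
theorem gives each rule a sequence in $\{-1,0,1\}^d$ with clipped regret at
least $\frac1{15}\min\{T,\sqrt d\}$. They also proved the upper bound
$4\min\{T,d\}$, and matched its order for the univariate rule and the
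unit-power Pearson rule by two separate constructions. For the multivariate
rule, which simply runs least squares twice, the dependence on $d$ was left
between $\sqrt d$ and $d$ on the cube, and between $d^{1/4}$ and $d$ on the
Euclidean unit ball. The Pearson rule was left open at higher powers and on
the Euclidean ball. We determine all of these rates.

Our lower bounds use examples that barely move the least-squares solution but
move the refit a long way. Least squares fits such an example by putting tiny
weights on $N$ control coordinates. These weights become the primes, so the
refit would pay one unit per control coordinate to do the same, however tiny
the weights are. It instead puts a large weight on a decoy direction, which we
then query. One more example clears the control coordinates for reuse. Each
mistake therefore costs only a constant number of rounds and dimensions. The
result is a single sequence with regret $\Omega(\min\{T,d\})$ for all three
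rules, which may be taken ternary or inside the $\ell_4$ unit ball
(Theorem~\ref{thm:main}).

On smaller balls the multivariate rule does better than the rank bound. Its
primes are partial sums of an orthogonal series, and this confines all its
refits to one ellipsoid of trace $O(\sqrt d\log^2(2d))$. We deduce that its
regret is $o(d)$ on the $\ell_q$ unit ball for every fixed $q<4$. Driving the
primes along an extremal orthogonal series gives a matching Euclidean lower
bound, so the Euclidean frontier is $\Theta(\min\{T,\sqrt d\log^2(2d)\})$
(Theorem~\ref{thm:frontier}).

This behavior is special to one rule at one power. For the multivariate rule
at any power above one, and for the other two rules at any power
$\alpha\ge1$, the regret is of order $\min\{T,d\}$ on every $\ell_q$ ball
(Theorem~\ref{thm:powers}). Over all three rules, all $\alpha\ge1$, and all
$q\in[1,\infty]$, the only remaining gap is a squared logarithm for the
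unit-power multivariate rule with $2<q<4$.

\section{Problem setup}
\label{sec:setup}

We use the past-only protocol of \citet{xu2026}. Inputs lie in $[-1,1]^d$ and
the label is $y_t=x_{t,1}$, so the comparator $e_1$ has zero loss. Let $X$
have the inputs before round $t$ as rows, let $X_i$ be its $i$th column, and
put $y=X_1$. The three base primes are as follows.
\begin{enumerate}
\item \textbf{Univariate:} $p_i=X_i^\top y/\|X_i\|_2^2$, and $p_i=0$ if $X_i=0$.
\item \textbf{Pearson:} $p_i$ is the empirical correlation of $X_i$ and $y$.
\item \textbf{Multivariate:} $p=X^\dagger y$.
\end{enumerate}
At power $\alpha\ge1$ the multipliers are $\pi_i=|p_i|^\alpha$, and the rule
predicts
\[
\widehat y_t=x_t^\top w,\qquad w=D(XD)^\dagger y,\qquad D=\diag(\pi).
\]
Changing signs of multipliers, or scaling all of them by one positive number,
leaves $w$ unchanged. For the empty history, $w=0$. A \emph{totalization}
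replaces undefined Pearson correlations by finite values that depend only on
the past. It is \emph{target preserving} if $p_1\ne0$ whenever $y\ne0$. Our
Pearson lower bounds hold for all totalizations at once. Pearson upper bounds
always assume target preservation.

Let $\clip$ be the projection onto $[-1,1]$ and
$\Reg=\sum_{t\le T}(\clip(\widehat y_t)-y_t)^2$. A lower bound on $\Reg$ also
bounds the unclipped loss from below. For a given rule and power,
$\Worst_q(T,d)$ is the supremum of $\Reg$ over sequences with
$\|x_t\|_q\le1$. A \emph{selector} outputs a convex combination of the three
clipped predictions, or clips a convex combination of the three raw ones. Its
weights may be random and may depend on $x_t$. Throughout,
\[
m=\min\{T,d\},
\]
$\odot$ is the entrywise product, and $\lesssim$, $\gtrsim$, $\asymp$ hide
absolute constants.

Let $S$ be the row span of $X$. An \emph{interpolant} is a vector $u$ with
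$Xu=y$, or equivalently $v^\top u=v_1$ for all $v\in S$. Its \emph{cost} is
$\|u\|_\pi^2=\sum_iu_i^2/\pi_i^2$, where a term with $\pi_i=0$ is zero if
$u_i=0$ and infinite otherwise. If $\pi_1\ne0$, then $e_1$ has finite cost,
and the substitution $u=Dz$ shows that $w$ is the interpolant of least cost.
The multivariate prime is the unique interpolant in $S$. It is the orthogonal
projection of $e_1$ onto $S$, so $p_1=\|p\|_2^2$.

When $y\ne0$, each rule thus has $\pi_1\ne0$ and interpolates. When $y=0$, it
interpolates with $w=0$. An interpolant makes no error on $S$, which gives the
rank bound of \citet{xu2026}:
\begin{equation}
\Reg\le4\operatorname{rank}(x_1,\dots,x_T)\le4m.
\label{eq:rank}
\end{equation}

\section{A switching obstruction}
\label{sec:obstruction}

All our lower bounds come from one pattern of examples. We first record two
facts about a fixed history. Part (ii) of the first lemma is a form of the
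target-mass bound of \citet{xu2026}.

\begin{lemma}[Consequences of a cheap interpolant]
\label{lem:cheap}
Suppose that $\pi_1\ne0$ and that $u$ is an interpolant of finite cost.
\begin{enumerate}
\item[(i)] For every $v\in\R^d$, $|v^\top w|\le\|u\|_\pi\|\pi\odot v\|_2$.
\item[(ii)] If $u_1=0$, then $1-w_1\ge(1+\pi_1^2\|u\|_\pi^2)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Cauchy--Schwarz and $\|w\|_\pi\le\|u\|_\pi$. For (ii),
optimality makes $w$ orthogonal to $e_1-w$ in the cost inner product, so
$w_1=\pi_1^2\|w\|_\pi^2$. Put $K=\pi_1^2\|u\|_\pi^2$. Comparing $w$ with the
interpolant $(Ke_1+u)/(1+K)$ gives $w_1\le(K^2+K)/(1+K)^2=K/(1+K)$.
\end{proof}

\begin{lemma}[Prime of an orthogonal history]
\label{lem:prime}
Let $S$ be spanned by vectors $\ell_ke_1+v_k$, where the $v_k$ are nonzero,
pairwise orthogonal, and orthogonal to $e_1$. Put
$a=\sum_k\ell_kv_k/\|v_k\|_2^2$ and $\kappa=\|a\|_2^2$. Then the multivariate
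prime is $(\kappa e_1+a)/(1+\kappa)$.
\end{lemma}

\begin{proof}
The vector $\kappa e_1+a=\sum_k\ell_k\|v_k\|_2^{-2}(\ell_ke_1+v_k)$ lies in
$S$, and its inner product with $\ell_ke_1+v_k$ is $\ell_k(1+\kappa)$.
\end{proof}

A \emph{switching scheme} with $n$ cycles uses three disjoint sets of
coordinates, none containing coordinate $1$.
\begin{itemize}
\item The \emph{control block} has size $N\ge n$, a power of two. It carries
distinct rows $h_1,\dots,h_n$ of the Sylvester Hadamard matrix of order $N$.
\item There are $n$ \emph{spare coordinates}, with unit vectors
$o_1,\dots,o_n$.
\item The \emph{decoy block} has size $P$ and indicator vector $\one$. It
carries pairwise orthogonal vectors $c_1,\dots,c_n,f_1,\dots,f_n$ and a
subspace $Z$ orthogonal to all of them. The $c_j$ may vanish, but $f_j\ne0$.
We require that $\bar c_j=c_1+\dots+c_j$ equal a constant $\gamma_j>0$ on
$\supp f_j$.
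\end{itemize}
Unless specified, $Z=\{0\}$. Given $\eps,\eta>0$, put
$g_j=h_j/\eps+o_j/\eta$. Cycle $j$ consists of the four vectors
\begin{equation}
\underbrace{\|c_j\|_2^2\,e_1+c_j}_{\text{carrier}},\qquad
\underbrace{e_1+f_j+g_j}_{\text{trigger}},\qquad
\underbrace{f_j}_{\text{query}},\qquad
\underbrace{\eta e_1+o_j}_{\text{release}}.
\label{eq:cycle}
\end{equation}
Let $S_j$ be the span of $Z$, the first $j-1$ cycles, and the carrier and
trigger of cycle $j$. A history is in \emph{state $j$} if its row span is
$S_j$. Only the span enters this definition, so the vectors in
\eqref{eq:cycle} may be rescaled to fit in any ball.

\begin{lemma}[The state before a query]
\label{lem:state}
In state $j$, the vector
\[
u_j=\bar c_j+\eta\sum_{l<j}o_l+\frac{f_j}{\|f_j\|_2^2}
\]
is an interpolant. The multivariate prime is a positive multiple of
$\kappa_je_1+a_j$, where $\lambda_j=(\|f_j\|_2^2+\|g_j\|_2^2)^{-1}$ and
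\[
a_j=\bar c_j+\eta\sum_{l<j}o_l+\lambda_j(f_j+g_j),\qquad
\kappa_j=\|\bar c_j\|_2^2+(j-1)\eta^2+\lambda_j.
\]
\end{lemma}

\begin{proof}
Subtracting the query and $1/\eta$ times the release from the trigger of cycle
$l$ leaves $h_l/\eps$. Hence $S_j$ is spanned by an orthogonal basis of $Z$
together with
\begin{equation}
\|c_l\|_2^2e_1+c_l\quad(l\le j),\qquad
f_l,\ h_l,\ \eta e_1+o_l\quad(l<j),\qquad
e_1+f_j+g_j.
\label{eq:generators}
\end{equation}
Each of these vectors $v$ satisfies $v^\top u_j=v_1$. They become pairwise
orthogonal once their first coordinates are removed, so Lemma~\ref{lem:prime}
applies after zero carriers are dropped.
\end{proof}

\begin{theorem}[Switching obstruction]
\label{thm:switch}
Consider a history in state $j$ and any multipliers with $\pi_1\ne0$.
\begin{enumerate}
\item[(i)] If $u_j$ has finite cost, then
$(1-f_j^\top w)^2\le\|u_j\|_\pi^2\,(\pi_1^2+\|\pi\odot g_j\|_2^2)$.
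\item[(ii)] If $\pi\odot g_j=0$, then
$f_j^\top w\ge(1+\pi_1^2\|u\|_\pi^2)^{-1}$ for every finite-cost interpolant
$u$ with zero first coordinate.
\end{enumerate}
A zero-label input in $\beta f_j+S_j$ receives the raw prediction
$\beta f_j^\top w$.
\end{theorem}

\begin{proof}
Since $w$ interpolates the trigger, $1-f_j^\top w=(e_1+g_j)^\top w$.
Lemma~\ref{lem:cheap}(i) gives (i). If $\pi\odot g_j=0$, then $g_j^\top w=0$
and $f_j^\top w=1-w_1$, so Lemma~\ref{lem:cheap}(ii) gives (ii). Finally, a
vector of $S_j$ with zero first coordinate is orthogonal to $w$.
\end{proof}

The query has label zero, so a value of $f_j^\top w$ near one is a mistake.
Note also that $a_j$ contains no $h_l$ with $l<j$. This is why a single
control block can serve every cycle.

\section{Hadamard schemes attain the rank bound}
\label{sec:main}

At unit power, the quantity $\|\pi\odot g_j\|_2$ stays bounded as $\eps\to0$,
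because the control primes shrink at the rate at which $g_j$ grows.

\begin{proposition}[Unit-power multivariate switch]
\label{prop:unit}
Let $\eta=\eps$ and $\eps^2\|f_j\|_\infty\le N\gamma_j/10$. In state $j$, the
unit-power multivariate refit satisfies
\begin{equation}
(1-f_j^\top w)^2\le\frac54
\left(P+n+\frac1{\gamma_j^2\|f_j\|_2^2}\right)
\left(\bigl(\|\bar c_j\|_2^2+n\eps^2\bigr)^2+\frac1N\right).
\label{eq:unit}
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:state} we may take $\pi=|\kappa_je_1+a_j|$ entrywise. We
have $\lambda_j\le\eps^2/(N+1)$, so $\pi_1\le\|\bar c_j\|_2^2+n\eps^2$ and
$\|\pi\odot g_j\|_2^2=\lambda_j^2(N+1)\eps^{-4}\le1/N$.

Outside $\supp f_j$, every nonzero entry of $u_j$ equals the corresponding
entry of $a_j$ and costs one. There are at most $P+n-|\supp f_j|$ such
entries. On $\supp f_j$ we have $\pi_i\ge\frac9{10}\gamma_j$. Since
$f_j\perp\bar c_j$, the squared entries of $u_j$ on this set sum to
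$\gamma_j^2|\supp f_j|+\|f_j\|_2^{-2}$. As $(10/9)^2\le5/4$,
Theorem~\ref{thm:switch}(i) gives \eqref{eq:unit}.
\end{proof}

Call a scheme \emph{calibrated} if
\[
\eta=\eps,\qquad P+n\le\frac N{32},\qquad
\|\bar c_n\|_2^2=\frac1{\sqrt N},\qquad
\gamma_j^2\|f_j\|_2^2=\frac{32}N\quad\text{for all }j.
\]
As $\eps\to0$, the right side of \eqref{eq:unit} then has limit at most
$\frac54\cdot\frac N{16}\cdot\frac2N<\frac14$. Hence, for all sufficiently
small $\eps$, the unit-power multivariate refit of a calibrated scheme obeys
\begin{equation}
f_j^\top w\ge\tfrac12\quad\text{in every state }j.
\label{eq:half}
\end{equation}

The first example is the \emph{dense scheme}. Let $P\ge2$ and $N\ge64P$ be
powers of two, and let $n=P/2$. Place distinct nonconstant Sylvester Hadamard
rows $\chi_1,\dots,\chi_n$ on the decoy block; they are orthogonal and each
sums to zero. Set $\eta=\eps$ and
\[
c_1=(P\sqrt N)^{-1/2}\one,\qquad c_2=\dots=c_n=0,\qquad
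f_j=(32/\sqrt N)^{1/2}\chi_j.
\]
This scheme is calibrated. By \eqref{eq:half}, the query $P^{-1/q}\chi_j$,
which has unit $\ell_q$ norm, receives a prediction of at least
\begin{equation}
P^{-1/q}\bigl(\sqrt N/128\bigr)^{1/2}.
\label{eq:dense}
\end{equation}
For $N=64P$ and $q=4$ this equals $1/4$. We thus obtain $P/2$ constant-size
mistakes in $O(P)$ rounds and dimensions.

Two further steps give the main theorem. If the triggers are written as
zero-label examples, the univariate and Pearson primes vanish on
$\supp g_j$, and Theorem~\ref{thm:switch}(ii) makes those rules err on the
same queries and in the same direction. For ternary inputs, the small factor
$\eps$ is produced by ternary linear relations placed in $Z$.
Appendix~\ref{app:main} carries out both steps.

\begin{theorem}[Optimal separation at unit power]
\label{thm:main}
Let $T,d\ge1$, and let $\mathcal X$ be either $\{-1,0,1\}^d$ or the $\ell_4$
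unit ball of $\R^d$. There is one fixed sequence in $\mathcal X$, with
$y_t=x_{t,1}$, on which each of the three unit-power rules and every selector
among them satisfies
\[
\Reg\ge10^{-4}\min\{T,d\}.
\]
This holds for every Pearson totalization and every outcome of the selector's
randomness.
\end{theorem}

Combining the theorem with \eqref{eq:rank} closes the gap on the cube.

\begin{corollary}[Exact frontier for $q\ge4$]
\label{cor:cube}
For $4\le q\le\infty$, each unit-power rule has
$\Worst_q(T,d)\asymp\min\{T,d\}$. The same order holds on ternary inputs.
\end{corollary}

\section{Orthogonal increments control multivariate regret}
\label{sec:frontier}

For $q<4$ and $N\asymp P$, the bound \eqref{eq:dense} tends to zero as $P$
grows. We now show that no construction avoids this. Multivariate primes are
projections of $e_1$ onto increasing subspaces, so their increments are
orthogonal. A classical inequality \citep{rademacher1922,menshov1923} then
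limits how many coordinates can ever have a large prime.

\begin{lemma}[Rademacher--Menshov]
\label{lem:rm}
For pairwise orthogonal $\delta_1,\dots,\delta_r\in\R^d$,
\[
\sum_{i=1}^d\max_{t\le r}\Bigl(\sum_{\tau\le t}\delta_{\tau,i}\Bigr)^2
\le(1+\log_2r)^2\sum_{\tau\le r}\|\delta_\tau\|_2^2.
\]
\end{lemma}

\begin{proof}
The dyadic intervals $I\subseteq\{1,\dots,r\}$ have at most $L=1+\log_2r$
distinct lengths. Every prefix is a disjoint union of at most $L$ of them. By
Cauchy--Schwarz the left side is at most
$L\sum_I\|\sum_{\tau\in I}\delta_\tau\|_2^2$. By orthogonality, the intervals
of each length contribute at most $\sum_\tau\|\delta_\tau\|_2^2$ to this sum.
\end{proof}

\begin{theorem}[Upper bound for multivariate priming]
\label{thm:upper}
Let $2\le q\le\infty$, $\|x_t\|_q\le1$, and $y_t=x_{t,1}$. If the inputs have
rank $r\ge1$, then the unclipped unit-power multivariate rule satisfies
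\[
\sum_{t=1}^T(\widehat y_t-y_t)^2\le36\sqrt d\;r^{1-2/q}(1+\log_2r)^2.
\]
\end{theorem}

\begin{proof}
An input in the span of the earlier ones incurs no loss and changes neither
fit. We may therefore delete such rounds and assume $T=r$. Let $p_t$ and $w_t$
be the prime and refit in round $t$. Put $L=1+\log_2r$ and
$s_t=\|p_t\|_2^2=p_{t,1}$. The sequence $s_t$ is nondecreasing, starts at
zero, and is at most one.

\emph{Step 1: one ellipsoid contains all refits.}
Write $w_t=p_t\odot z_t$, where $z_t$ is the minimum-norm vector for which
$p_t\odot z_t$ interpolates. The all-ones vector is feasible, and so is
$e_1/s_t$ when $s_t>0$. Hence
\[
\|z_t\|_2\le\psi_t:=\min\{\sqrt d,1/s_t\},
\]
with $1/0=\infty$. Define $b_1=1$ and $b_i=\max_t\psi_t|p_{t,i}|$ for $i>1$.
Since $\psi_ts_t\le1$, we have $\psi_t|p_{t,i}|\le b_i$ for all $i$ and $t$.
Both $w_t$ and $e_1$ are therefore of the form $b\odot\zeta$ with
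$\|\zeta\|_2\le1$, and
\begin{equation}
w_t-e_1=b\odot\zeta_t,\qquad\|\zeta_t\|_2\le2.
\label{eq:ellipsoid}
\end{equation}

\emph{Step 2: the ellipsoid has small trace.}
For an integer $k\ge0$, the rounds with $s_t\le2^{-k}$ form a prefix. On this
prefix Lemma~\ref{lem:rm} gives $\sum_i\max_tp_{t,i}^2\le L^22^{-k}$. Rounds
with $2^{-k-1}<s_t\le2^{-k}$ have $\psi_t^2\le\min\{d,4^{k+1}\}$, and rounds
with $s_t=0$ contribute nothing. Thus
\begin{equation}
\|b\|_2^2\le1+L^2\sum_{k\ge0}\min\{d\,2^{-k},2^{k+2}\}\le9\sqrt d\,L^2.
\label{eq:trace}
\end{equation}
Here the terms with $2^{k+1}\le\sqrt d$ sum to at most $4\sqrt d$, and so do
the remaining terms.

\emph{Step 3: the trace bounds the loss.}
Let $\omega_t$ be the normalized component of $b\odot x_t$ orthogonal to
$b\odot x_1,\dots,b\odot x_{t-1}$, or zero if that component vanishes. Since
$w_t$ interpolates, \eqref{eq:ellipsoid} shows that
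$\zeta_t\perp b\odot x_\tau$ for $\tau<t$. Consequently
\[
|\widehat y_t-y_t|=|\zeta_t^\top(b\odot x_t)|
=|\zeta_t^\top\omega_t|\,|\omega_t^\top(b\odot x_t)|
\le2\|b\odot\omega_t\|_{q'},
\]
where $1/q+1/q'=1$. Put $\theta=2/q$. Interpolation between $\ell_1$ and
$\ell_2$, together with $\|b\odot\omega_t\|_1\le\|b\|_2$, gives
$\|b\odot\omega_t\|_{q'}\le\|b\odot\omega_t\|_2^\theta\|b\|_2^{1-\theta}$.
The nonzero $\omega_t$ are orthonormal, so $\sum_t\omega_{t,i}^2\le1$ for each
$i$, and $\sum_t\|b\odot\omega_t\|_2^2\le\|b\|_2^2$. By concavity,
\[
\sum_t(\widehat y_t-y_t)^2
\le4\|b\|_2^{2-2\theta}\,r^{1-\theta}
\Bigl(\sum_t\|b\odot\omega_t\|_2^2\Bigr)^\theta
\le4r^{1-\theta}\|b\|_2^2.
\]
Now apply \eqref{eq:trace}.
\end{proof}

For $q=2$ the squared logarithm is necessary.

\begin{theorem}[Multivariate frontier at unit power]
\label{thm:frontier}
Let $T,d\ge1$ and $m=\min\{T,d\}$. The unit-power multivariate rule satisfies
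\[
\Worst_q(T,d)\asymp
\begin{cases}
\min\{T,\sqrt d\log^2(2d)\},&1\le q\le2,\\
\min\{T,d\},&4\le q\le\infty.
\end{cases}
\]
For $2<q<4$,
\[
\min\{m,\sqrt d\,m^{1-2/q}\}\lesssim\Worst_q(T,d)
\lesssim\min\{m,\sqrt d\,m^{1-2/q}\log^2(2m)\}.
\]
In particular, for fixed $q$, $\Worst_q(d,d)$ is of order $d$ if and only if
$q\ge4$.
\end{theorem}

The lower bound for $q\le2$ queries the difference of two coordinates, using a
new pair in each cycle. A calibrated scheme has total carrier energy
$N^{-1/2}$. Spreading it evenly over $n$ pairs would give loss of order
$\sqrt N/n$ per query. We instead take the carriers from a discrete Hilbert
matrix, as in the classical extremal examples for Lemma~\ref{lem:rm}. Their
partial sums have a peak that moves with the queried pair and raises its prime
by a factor of order $\log n$. Appendix~\ref{app:frontier} gives the
calculation.

The theorem also measures how much the second fit can hurt. Unprimed least
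squares has error $x_t^\top(p_t-p_{t+1})$ in round $t$, so orthogonality bounds
its total loss on the Euclidean unit ball by one. Priming raises the worst case
to order $\sqrt d\log^2(2d)$.

\section{Other rules and powers do not benefit from normalization}
\label{sec:powers}

Step 1 above used the fact that the least-squares solution has cost at most
$d$ under its own primes. For $\alpha>1$ this cost is
$\sum_{i:p_i\ne0}|p_i|^{2-2\alpha}$, which is unbounded. The other two rules
can give the control block prime exactly zero. In each case the control block
can be made arbitrarily expensive, and queries supported on two coordinates
already produce constant loss.

\begin{theorem}[All remaining frontiers]
\label{thm:powers}
Consider the univariate or Pearson rule at a power $\alpha\ge1$, or the
multivariate rule at a power $\alpha>1$. For all $T,d\ge1$, there is a fixed
sequence with $\|x_t\|_1\le1$ and $y_t=x_{t,1}$, independent of the
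totalization, on which
\[
\Reg\ge\frac1{576}\min\{T,d\}.
\]
Hence $\Worst_q(T,d)\asymp\min\{T,d\}$ for all $1\le q\le\infty$, with
constants independent of $\alpha$ and $q$.
\end{theorem}

The proof is in Appendix~\ref{app:powers}. Together with
Theorem~\ref{thm:frontier}, it shows that the Euclidean multivariate rate
jumps from $\sqrt d\log^2(2d)$ to $d$ as soon as $\alpha$ exceeds one.

\section{Related work}
\label{sec:related}

The three rules and the question of their regret are due to
\citet{warmuth2023}. The closest work is \citet{xu2026}.
Theorem~\ref{thm:main} replaces $\sqrt d$ by $d$ in their main theorem over
the same input alphabet. At unit power it also reduces the dimension of their
shared witness from $\Theta(T^2)$ to $\Theta(T)$. They had already proved the
order $\min\{T,d\}$ for unit-power Pearson priming on the cube, and for
powered univariate priming on the Euclidean ball with a constant exponentially
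small in $\alpha$. In those two cases we add only the smaller input domains,
the shared sequence, and a constant independent of $\alpha$.

Several of our devices come from their paper: the target-mass identity, the
rank bound, repeated seed examples, following each example by its negative to
center the Pearson statistics, and zero-label queries on antisymmetric
coordinate pairs. The reusable control block and the upper bound of
Theorem~\ref{thm:upper} are the new ingredients.

\paragraph{Sparse regret and Hadamard lower bounds.}
Norm-based loss bounds for gradient descent and multiplicative updates go back
to \citet{cesabianchi1996} and \citet{kivinen1997}. Hadamard matrices are the
standard hard instance for kernel and rotation-invariant learners
\citep{warmuth2005}. Here they also supply many orthogonal directions that
each touch every control coordinate.

\paragraph{Reweighted least squares.}
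The unit-power multivariate refit is one step of FOCUSS
\citep{gorodnitsky1997} started at the minimum-norm solution. Recovery
guarantees for iterated reweighting \citep{daubechies2010} and statistical
guarantees for priming followed by ridge regression \citep{warmuth2024} rest
on design assumptions that are not made here.

\paragraph{Orthogonal series and width arguments.}
Lemma~\ref{lem:rm} and its dyadic proof are classical, and its sharpness is
due to \citet{menshov1923}. The use of the Hilbert matrix in extremal examples
is also classical; see \citet{kwapien1970} and \citet{solodov2021}. Step 3 of
Theorem~\ref{thm:upper} bounds errors by the widths of a set of consistent
predictors, in the spirit of \citet{russo2013}.

\section{Scope and limitations}
\label{sec:limitations}

For $2<q<4$, our two bounds on unit-power multivariate regret can differ by a
factor $\log^2(2m)$, and we have not determined the correct logarithmic
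factor. The constants are not optimized, so Theorem~\ref{thm:main} improves
the earlier bound in order rather than at every small size.

The ternary witness is fully explicit. The other witnesses use a sufficiently
small $\eps$, which may depend on $T$, $d$, and $\alpha$. A witness common to
all three rules is claimed only at unit power. All results concern the exact
Moore--Penrose refit and labels given by one feature. We do not improve the
ridge bounds of \citet{xu2026}, and we do not treat powers below one.

\section{Conclusion}

On ternary inputs and on the $\ell_4$ ball, all three priming rules are within
a constant factor of the largest clipped regret that an interpolating
predictor can have. Among the rules and powers considered, only unit-power
multivariate priming gains from a smaller $\ell_q$ ball. Its Euclidean regret
is $\Theta(\min\{T,\sqrt d\log^2(2d)\})$, with the logarithm determined in
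both directions by the maximal partial sums of an orthogonal series.

\begin{thebibliography}{99}

\bibitem[Cesa-Bianchi et~al.(1996)]{cesabianchi1996}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth.
Worst-case quadratic loss bounds for prediction using linear functions and
gradient descent. \emph{IEEE Transactions on Neural Networks}, 7(3), 1996.

\bibitem[Daubechies et~al.(2010)]{daubechies2010}
I.~Daubechies, R.~DeVore, M.~Fornasier, and C.~S. G\"unt\"urk.
Iteratively reweighted least squares minimization for sparse recovery.
\emph{Communications on Pure and Applied Mathematics}, 63(1), 2010.

\bibitem[Gorodnitsky and Rao(1997)]{gorodnitsky1997}
I.~F. Gorodnitsky and B.~D. Rao.
Sparse signal reconstruction from limited data using FOCUSS: a re-weighted
minimum norm algorithm. \emph{IEEE Transactions on Signal Processing}, 45(3),
1997.

\bibitem[Kivinen and Warmuth(1997)]{kivinen1997}
J.~Kivinen and M.~K. Warmuth.
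Exponentiated gradient versus gradient descent for linear predictors.
\emph{Information and Computation}, 132(1), 1997.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kwapien1970}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski.
The main triangle projection in matrix spaces and its applications.
\emph{Studia Mathematica}, 34, 1970.

\bibitem[Menshov(1923)]{menshov1923}
D.~Menshov. Sur les s\'eries de fonctions orthogonales.
\emph{Fundamenta Mathematicae}, 4, 1923.

\bibitem[Rademacher(1922)]{rademacher1922}
H.~Rademacher. Einige S\"atze \"uber Reihen von allgemeinen
Orthogonalfunktionen. \emph{Mathematische Annalen}, 87, 1922.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Solodov(2021)]{solodov2021}
A.~P. Solodov. On orthogonal systems with extremely large $L_2$-norm of the
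maximal operator. \emph{Matematicheskie Zametki}, 109(3):436--451, 2021.

\bibitem[Warmuth and Amid(2023)]{warmuth2023}
M.~K. Warmuth and E.~Amid.
Open problem: Learning sparse linear concepts by priming the features.
In \emph{Conference on Learning Theory}, PMLR 195:5937--5942, 2023.

\bibitem[Warmuth and Vishwanathan(2005)]{warmuth2005}
M.~K. Warmuth and S.~V.~N. Vishwanathan. Leaving the span.
In \emph{Conference on Learning Theory}, 2005.

\bibitem[Warmuth et~al.(2024)]{warmuth2024}
M.~K. Warmuth, W.~Kot{\l}owski, M.~Jones, and E.~Amid.
Noise misleads rotation invariant algorithms on sparse targets.
arXiv:2403.02697, 2024.

\bibitem[Xu et~al.(2026)]{xu2026}
H.~Xu, S.~Fu, Q.~Zhang, and D.~Tao.
Feature priming in online linear regression: Sparse-regret lower bounds and
tight coordinatewise rates. arXiv:2608.17573, 2026.

\end{thebibliography}

\appendix

\section{Conventions and common tools}
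\label{app:tools}

\subsection{Padding and mirroring}

A scheme uses $1+P+N+n$ coordinates. Any further coordinates are identically
zero, and any further rounds have zero input. Sections~\ref{sec:obstruction}
and~\ref{sec:main} already allow such unused coordinates. We count only the
losses on queries. For small $m$ we use the \emph{trivial sequence}
$e_1,0,0,\dots$, on which every rule and selector loses one in the first round.

To \emph{mirror} a list of rows is to follow each row immediately by its
negative. This does not change the span before any listed row, and at that
moment every column has mean zero. If $y\ne0$, the Pearson prime of a nonzero
column is then defined and equals $X_i^\top y/(\|X_i\|_2\|y\|_2)$. Both this
prime and the univariate prime can be computed from the listed rows alone, and
both equal one on coordinate $1$. The totalization affects only zero columns.
Our interpolants and the vector $g_j$ vanish on those columns, so none of our
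bounds depends on it.

If all three raw predictions on a zero-label query are at least
$\rho\in(0,1]$, then every selector also outputs at least $\rho$ and loses at
least $\rho^2$.

\subsection{Univariate and Pearson primes with a flat carrier}

Consider a scheme with $Z=\{0\}$, $\eta=\eps$, $c_1=\gamma\one$, and $c_j=0$
for $j>1$. Fix $\mu,\beta>0$, and put $\nu=1/(4N)$ and
$x^\circ=\mu(\gamma Pe_1+\one)$. The \emph{flat sequence} lists $x^\circ$ and
then, for $j=1,\dots,n$, the three rows
\begin{equation}
\nu\Bigl(h_j+o_j+\eps f_j-\frac{\eps}{\gamma P}\one\Bigr),\qquad
\beta f_j,\qquad
x^\circ+\nu(\eps e_1+o_j).
\label{eq:flat}
\end{equation}
The list is mirrored, giving $6n+2$ rounds.

\begin{lemma}[Flat sequence]
\label{lem:flat}
Before the query $\beta f_j$, the history is in state $j$, and the univariate
and Pearson primes vanish on $\supp g_j$. As $\eps\to0$ with the other
parameters fixed, the following hold at that moment.
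\begin{enumerate}
\item[(i)] Both primes of each spare coordinate $o_l$, $l<j$, have positive
limits.
\item[(ii)] On a decoy coordinate $i$, the univariate prime tends to
$\gamma P\theta_i$ and the Pearson prime to $\sqrt{\theta_i}$, where
$\theta_i=j\mu^2/\bigl(j\mu^2+\beta^2\sum_{l<j}f_{l,i}^2\bigr)$.
\end{enumerate}
If $\|x^\circ\|_q\le3/5$ and $\|\beta f_j\|_q\le1$ for all $j$, then for small
$\eps$ every row lies in the $\ell_q$ unit ball.
\end{lemma}

\begin{proof}
The row $x^\circ$ is a multiple of the first carrier. Modulo $x^\circ$ we have
$e_1\equiv-\one/(\gamma P)$, so the rows in \eqref{eq:flat} are congruent to
nonzero multiples of the trigger, query, and release. This identifies the
state. So far, the coordinates in $\supp g_j$ have appeared only in rows of
the first type, which have label zero. Their columns are thus nonzero and
orthogonal to $y$.

The columns in (i) and (ii), and the label vector, remain nonzero at $\eps=0$.
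The limits are therefore the values at $\eps=0$. There, exactly $j$ of the
rows listed so far have nonzero label. Each has label $\mu\gamma P$ and decoy
part $\mu\one$. The only other rows with nonzero decoy part are the earlier
queries, which gives (ii). Coordinate $o_l$ has entry $\nu$ in one of these
$j$ rows and zero in the others, which gives (i).

At $\eps=0$, the first row of \eqref{eq:flat} has $\ell_1$ norm
$\nu(N+1)\le1/2$, and the third has $\ell_q$ norm at most $3/5+1/4<1$. The
last claim follows by continuity.
\end{proof}

\section{Proof of the optimal separation}
\label{app:main}

We prove Theorem~\ref{thm:main} for each of the two input sets.

\subsection{The $\ell_4$ witness}

If $m<66\cdot128$, the trivial sequence suffices. Otherwise let $P\ge128$ be
the largest power of two at most $m/66$. Take the dense scheme with $N=64P$,
so that
\[
n=P/2,\qquad(\gamma P)^2=\sqrt P/8,\qquad f_j=2P^{-1/4}\chi_j.
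\]
Use the flat sequence with $\beta=1/2$ and $\mu=P^{-1/4}/2$. It needs at most
$66P$ coordinates and $3P+2$ rounds. We have $\|\beta f_j\|_4=1$ and
$\|x^\circ\|_4^4=65/1024<(3/5)^4$, so it lies in the $\ell_4$ unit ball for
small $\eps$.

The multivariate rule has $f_j^\top w\ge1/2$ by \eqref{eq:half}. For the other
two rules, $\beta^2f_{l,i}^2=4\mu^2$ gives $\theta_i\ge1/5$ in
Lemma~\ref{lem:flat}. The spare coordinates contribute $O(\eps^2)$ to the cost
of $u_j$. Its decoy part has squared Euclidean norm
\[
\gamma^2P+\|f_j\|_2^{-2}=\frac1{8\sqrt P}+\frac1{4\sqrt P}=\frac3{8\sqrt P}.
\]
Hence the limit of $\|u_j\|_\pi^2$ is at most $75/P$ for the univariate rule
and at most $15/(8\sqrt P)$ for the Pearson rule. Both numbers are below one.
Since $\pi_1=1$, Theorem~\ref{thm:switch}(ii) gives $f_j^\top w\ge1/2$ for
small $\eps$.

There are finitely many cycles and rules, so one $\eps$ works for all of them.
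Every rule predicts at least $1/4$ on every query. Each rule and selector
therefore loses at least $n/16=P/32>m/4224$.\qed

\subsection{The ternary witness}

If $m<35\cdot32$, the trivial sequence suffices. Otherwise let $M\ge32$ be the
largest power of two at most $m/35$, and set
\[
n=M/2,\qquad P=2M+1,\qquad N=32M,\qquad\eps=\eta=1/P.
\]

\paragraph{The scheme.}
Split the decoy block into $M$ dense coordinates with unit vectors
$e_{(1)},\dots,e_{(M)}$, $n$ pairs $(j^+,j^-)$, and one coordinate with unit
vector $e_\star$. Write $\one_{\rm dense}$ and $\one_{\rm pair}$ for the
indicators of the first two parts, and put $\phi_j=e_{j^+}-e_{j^-}$. Let
$\chi_1,\dots,\chi_n$ be distinct nonconstant Sylvester Hadamard rows on the
dense coordinates. Set
\[
c_1=\one/P,\qquad c_2=\dots=c_n=0,\qquad f_j=2\chi_j+\phi_j.
\]
These vectors are pairwise orthogonal, $\gamma_j=1/P$, and $\|f_j\|_2^2=2P$.
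Let $Z$ be the span of the ternary vectors
\[
z_0=\one_{\rm dense}-\one_{\rm pair},\qquad
z_i=e_{(i)}-e_\star-\sum_{j=1}^n\chi_{j,i}\phi_j\quad(1\le i\le M).
\]
Each sums to zero and so is orthogonal to $c_1$. Also $z_0^\top f_j=0$ and
$z_i^\top f_j=2\chi_{j,i}-2\chi_{j,i}=0$. We thus have a switching scheme.

The identities $\sum_{i\ge1}\chi_{j,i}z_i=\chi_j-M\phi_j$ and
$\sum_{i\ge1}z_i=\one_{\rm dense}-Me_\star$, together with $z_0$, give
\begin{equation}
\chi_j\equiv M\phi_j,\qquad f_j\equiv P\phi_j,\qquad\one\equiv Pe_\star
\pmod Z.
\label{eq:congruences}
\end{equation}

\paragraph{The sequence.}
List $M$ copies of $e_1+\one$, then $z_0,\dots,z_M$, and then, for
$j=1,\dots,n$, the three rows
\begin{equation}
\phi_j-e_\star+h_j+o_j,\qquad\chi_j,\qquad e_1+\one-e_\star+o_j.
\label{eq:ternary}
\end{equation}
Mirror the list. All entries lie in $\{-1,0,1\}$, and the sequence uses
$7M+2$ rounds and at most $35M$ coordinates.

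The row $e_1+\one$ is $P$ times the first carrier. Modulo this row and $Z$,
\eqref{eq:congruences} gives $-e_\star\equiv e_1/P$. The rows in
\eqref{eq:ternary} are therefore congruent to
\[
\frac{e_1+f_j+g_j}P,\qquad\frac MPf_j,\qquad\eta e_1+o_j.
\]
So the history before $\chi_j$ is in state $j$, and the prediction on $\chi_j$
is $(M/P)f_j^\top w$. We show that $f_j^\top w\ge1/2$ for each rule.

\paragraph{Multivariate rule.}
We have $\eps^2\|f_j\|_\infty=2/P^2\le N\gamma_j/10$, so
Proposition~\ref{prop:unit} applies. Since $n\le P/4$ and $M\ge32$,
\[
(1-f_j^\top w)^2
\le\frac54\cdot\frac{7P}4\left(\frac{25}{16P^2}+\frac1{32M}\right)
\le\frac{35}{16}\left(\frac{25}{1040}+\frac{65}{1024}\right)<\frac14.
\]

\paragraph{Univariate and Pearson rules.}
Before $\chi_j$, the coordinates in $\supp g_j$ have appeared only in
zero-label rows, so $\pi\odot g_j=0$. At most $7M/2$ rows have been listed.
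Those with nonzero label have label one and entries in $\{0,1\}$, and there
are at most $3M/2$ of them. The following inner products are over the listed
rows.

A decoy column has $X_i^\top y\ge M$ and $\|X_i\|_2^2,\|y\|_2^2\le7M/2$, so
both of its primes are at least $2/7$. The column of $o_l$, $l<j$, has
$X_i^\top y=1$ and $\|X_i\|_2^2=2$, so both of its primes are at least
$(3M)^{-1/2}$. The decoy part of $u_j$ has squared Euclidean norm $3/(2P)$.
Hence
\[
\|u_j\|_\pi^2\le\frac{49}4\cdot\frac3{2P}+\frac{3Mn}{P^2}
\le\frac{147}{520}+\frac38<1.
\]
Since $\pi_1=1$, Theorem~\ref{thm:switch}(ii) gives $f_j^\top w\ge1/2$.

\paragraph{Total loss.}
All three predictions on $\chi_j$ are at least $M/(2P)\ge16/65$, and
$(16/65)^2>1/17$. Each rule and selector loses at least
$n/17=M/34>m/2380$.\qed

\section{Proof of the multivariate frontier}
\label{app:frontier}

We prove Theorem~\ref{thm:frontier}. The case $q\ge4$ is
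Corollary~\ref{cor:cube}. The other upper bounds follow from \eqref{eq:rank}
and Theorem~\ref{thm:upper}, since $r\le m$ and the $\ell_q$ unit ball lies in
the Euclidean one for $q\le2$.

For the lower bounds, the trivial sequence handles $m<512$. Assume $m\ge512$,
and let $N$ be the largest power of two at most $d/2$, so that $N>d/4$. Both
schemes below are calibrated and hence use at most $2N\le d$ coordinates. We
present the vectors \eqref{eq:cycle} in order, with each nonzero vector scaled
to unit norm, and take $\eps$ small enough for \eqref{eq:half}. This takes
$4n\le T$ rounds.

\subsection{The range $2<q<4$}

Let $P\ge2$ be the largest power of two at most $m/256$. Then $P>m/512$ and
$64P\le N$. Use the dense scheme with rows normalized in $\ell_q$. By
\eqref{eq:dense},
\[
\Reg\ge\frac P2\min\left\{1,\frac{\sqrt N\,P^{-2/q}}{128}\right\}
\gtrsim\min\{m,\sqrt d\,m^{1-2/q}\}.
\]

\subsection{The range $1\le q\le2$}

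It suffices to treat $q=1$. Put $n=\lfloor m/512\rfloor$, and define the
$n\times n$ matrix
\[
A_{jl}=\frac1{4(j-l+1/2)}.
\]
Hilbert's inequality gives $\|A\|_{\rm op}\le1$. To verify it, let $\pi$
denote the circle constant in this paragraph only. For every integer $k$,
\[
\frac1{k+1/2}=\frac{\mathrm i}2\int_0^{2\pi}e^{-\mathrm i(k+1/2)\vartheta}\,d\vartheta.
\]
Cauchy--Schwarz and Parseval then give, for $\xi,\xi'\in\R^n$,
\[
|\xi^\top A\xi'|\le\frac18\int_0^{2\pi}
\Bigl|\sum_j\xi_je^{-\mathrm ij\vartheta}\Bigr|
\Bigl|\sum_l\xi'_le^{\mathrm il\vartheta}\Bigr|\,d\vartheta
\le\frac\pi4\|\xi\|_2\|\xi'\|_2.
\]

It follows that the $3n\times n$ matrix
\[
Q=\begin{bmatrix}A/\sqrt2\\A/\sqrt2\\(I-A^\top A)^{1/2}\end{bmatrix}
\]
is real and has orthonormal columns. Let its rows index a decoy block of size
$P=3n$. Call the $j$th coordinates of the first two parts $j^+$ and $j^-$, and
put $\phi_j=e_{j^+}-e_{j^-}$. Define $c_l=(n\sqrt N)^{-1/2}Qe_l$. These
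vectors are orthogonal to each other and to every $\phi_j$, and
$\|\bar c_n\|_2^2=N^{-1/2}$. On both $j^+$ and $j^-$, the partial sum
$\bar c_j$ equals
\[
\gamma_j=\frac1{(32n\sqrt N)^{1/2}}\sum_{k=0}^{j-1}\frac1{k+1/2}
\ge\frac{\ln(2j+1)}{(32n\sqrt N)^{1/2}}.
\]
Set $f_j=4\phi_j/(\gamma_j\sqrt N)$ and $\eta=\eps$. Then
$\gamma_j^2\|f_j\|_2^2=32/N$ and $P+n=4n\le d/128\le N/32$, so the scheme is
calibrated.

The $\ell_1$-normalized query is $\phi_j/2=(\gamma_j\sqrt N/8)f_j$. By
\eqref{eq:half}, its prediction is at least $\gamma_j\sqrt N/16$, and its
clipped loss is at least
\[
\min\left\{1,\frac{\sqrt N\ln^2(2j+1)}{8192\,n}\right\}.
\]
Sum over $j\ge n/2$. Since $2m\le1024(n+1)\le(n+1)^{11}$,
\[
\Reg\ge\frac12\min\left\{n,\frac{\sqrt N\ln^2(n+1)}{8192}\right\}
\gtrsim\min\{m,\sqrt d\log^2(2m)\}.
\]
We may replace $\log(2m)$ by $\log(2d)$. Indeed, for $m\le\sqrt d$ both minima
are of order $m$, and otherwise the two logarithms are within a factor of two.
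Finally, $\sqrt d\log^2(2d)\lesssim d$, so $m$ may be replaced by $T$.\qed

\section{Proof of the remaining frontiers}
\label{app:powers}

We prove Theorem~\ref{thm:powers}. The upper bound is \eqref{eq:rank}, and the
trivial sequence handles $m<8$. Otherwise let $n$ be the largest power of two
at most $m/8$. Take $N=n$ and a decoy block of $n$ pairs, so that $P=2n$. Set
\[
c_1=\gamma\one,\qquad c_2=\dots=c_n=0,\qquad f_j=e_{j^+}-e_{j^-},
\]
with $\gamma$ chosen below. Both sequences use $4n+1$ coordinates, at most
$8n$ rounds, and the queries $f_j/2$. It suffices to prove
$f_j^\top w\ge1/3$ in every state, since the regret is then at least
$n/36>m/576$.

\subsection{Univariate and Pearson rules}

Take $\gamma=1/P$ and the flat sequence with $\beta=1/2$ and $\mu=1/(2P+2)$.
Then $\|x^\circ\|_1=1/2$, so all rows lie in the $\ell_1$ unit ball for small
$\eps$. Checking against the generators \eqref{eq:generators} shows that
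\[
u=e_{j^+}+\eps\sum_{l<j}o_l
\]
is an interpolant in state $j$. No earlier query touches $j^+$, so
$\theta_{j^+}=1$ in Lemma~\ref{lem:flat}, and both primes of $j^+$ tend to
one. The primes of the earlier spare coordinates have positive limits. For
fixed $\alpha$ it follows that $\|u\|_\pi^2\to1$ as $\eps\to0$. Choose $\eps$
so that $\|u\|_\pi^2\le2$ in every state. Since $\pi_1=1$ and
$\pi\odot g_j=0$, Theorem~\ref{thm:switch}(ii) gives $f_j^\top w\ge1/3$.

\subsection{Multivariate rule above unit power}

Take $\gamma=\eta=1/(6n)$, and present the vectors \eqref{eq:cycle} with each
nonzero vector scaled to unit $\ell_1$ norm. By Lemma~\ref{lem:state}, we may
take $\pi=|\kappa_je_1+a_j|^\alpha$ entrywise. Let $\eps\to0$ with $\eta$
fixed. Since $\lambda_j\le\eps^2$, the entries of $a_j$ on $\supp u_j$ tend to
$\gamma$, and
\[
\kappa_j\to(2n+j-1)\gamma^2\le\gamma/2.
\]
Thus $\|u_j\|_\pi^2\to\gamma^{-2\alpha}\|u_j\|_2^2$, where
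$\|u_j\|_2^2\le\gamma/2+1/2<1$.

The entries of $\pi\odot g_j$ have magnitude at most $\eps^{\alpha-1}$ on the
control block and at most $\eps^{2\alpha}\eta^{-\alpha-1}$ on $o_j$. Because
$\alpha>1$, they tend to zero. Theorem~\ref{thm:switch}(i) now gives
\[
\limsup_{\eps\to0}\,(1-f_j^\top w)^2
\le\gamma^{-2\alpha}\|u_j\|_2^2\,(\gamma/2)^{2\alpha}<\frac14.
\]
For small $\eps$ we therefore have $f_j^\top w\ge1/2$ in every state.\qed

\end{document}
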